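# Approximation Limits of Multilayer Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two lower bounds for Multilayer Correlation Clustering, in which one clustering has to fit $L$ weighted inputs (called layers) at once. We first consider general weights and maximize the agreements on the worst layer. Assuming the Small-Set Expansion Hypothesis, this problem is NP-hard to approximate within $0.494$ for a sufficiently large constant $L$, although one layer admits a $0.7818$-approximation. The bound is nearly tight: we give a randomized polynomial-time $0.48$-approximation for every constant $L$. We then turn to disagreements under the probability constraint, where a known black-box method converts a single-layer ratio $\alpha$ into $\alpha+2$. For the $\ell_1$ metric and an arbitrary set of $0$–$1$ candidates given by oracles, we show that ratio $\alpha+1-\epsilon$ for the min-max objective needs exponentially many queries, and that $\alpha+1+\epsilon$ is achievable.

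## 1 INTRODUCTION

Correlation Clustering (Bansal et al., 2004) groups elements according to pairwise evidence. Pairs carry weighted '+' and '−' labels. A clustering agrees with a '+' label if it keeps the pair together, and with a '−' label if it separates the pair. One may minimize the disagreements (MinDisagree) or maximize the agreements (MaxAgree).

Miyauchi et al. (2026) extended the model to $L$ layers on a common set of $n$ elements, minimizing the $\ell_p$-norm of the layers' disagreements. For general weights they obtained an $O(L\log n)$-approximation. Under the probability constraint they obtained the ratios $4$ and $\alpha+2$, where $\alpha$ is a ratio for one layer. They asked how far these ratios can be improved and whether layers make approximation harder. They also proposed the MaxAgree version as an open direction.

That version is another way to measure solutions of their problem with $p=\infty$. If every layer has total weight $W$, then

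$$\min_\ell \mathsf{Agree}_\ell(\mathcal C)=W-\max_\ell \mathsf{Disagree}_\ell(\mathcal C).\tag{1}$$

A ratio for agreements thus says what share of the best possible saving over the trivial bound $W$ an algorithm secures. It remains informative when the optimum exceeds $W/(L\log n)$, where the known guarantee says essentially nothing.

### 1.1 Our Contribution

Our main result is that a constant number of layers pushes this share below one half. Assuming the Small-Set Expansion Hypothesis (SSEH), a $0.494$-approximation is NP-hard for every sufficiently large constant $L$ (Theorem 1). On one layer, a random bipartition already achieves $1/2$. To our knowledge, the best earlier hardness for constant $L$ was the single-layer bound of $0.802$.

We then design a randomized $0.48$-approximation that runs in polynomial time for every constant $L$ (Theorem 2). The table compares these bounds with the single-layer bounds of García-Soriano and Miyauchi (2026).

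| Agreements, general weights | Algorithm | Hardness |
|---|---|---|
| One layer | $0.7818$ | $0.802+\epsilon$ (Unique Games) |
| Large constant $L$ | **0.48** | **0.494** (SSEH) |

Finally, we determine how far the $(\alpha+2)$-approximation can be improved as a black box. That algorithm sees clusterings only as $0$–$1$ candidates in an $\ell_1$ space, accessed through oracles. In this model, ratio $\alpha+1-\epsilon$ requires exponentially many queries, even for $L=2$ and $p=\infty$ (Theorem 3). Ratio $\alpha+1+\epsilon$ is achievable for all $L$ and $p$ (Theorem 4). Theorem 3 is unconditional, but it does not apply to algorithms that use the structure of clusterings.

The longer proofs appear in the Appendix.

## 2 RELATED WORK

**MaxAgree.** Charikar et al. (2005) and Swamy (2004) obtained the ratios $0.7664$ and $0.7666$ by semidefinite programming, and García-Soriano and Miyauchi (2026) reached $0.7818$. All these algorithms use at most eight clusters. Our reduction uses layers to force many clusters.

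**Simultaneous constraint satisfaction.** Bhangale et al. (2015) gave constant-factor algorithms for a bounded number of instances on common variables. For binary constraints over an alphabet of size $q$, their ratio is $1/q-\epsilon$, which vanishes when the number of clusters is unrestricted. They also observed that the random-assignment ratio cannot be matched for simultaneous Max-E$w$-SAT with $w\ge4$. Simultaneous Max-Cut admits a $0.878$-approximation (Bhangale et al., 2018), and its known Unique Games hardness is about $10^{-5}$ below that of Max-Cut (Bhangale and Khot, 2020). We take the idea of fixing high-degree variables from this line of work.

**Small-set expansion.** SSEH is due to Raghavendra and Steurer (2010). Our Lemma 1 is a variant of Theorem 3.5 of Raghavendra et al. (2012), with an explicit completeness bound at every noise rate. Its construction and soundness argument follow theirs, and its completeness argument uses min-wise hashing (Broder, 1997).

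**Minimization over several inputs.** Adriaens (2026) notes that CKR partitions also give the $O(L\log n)$ ratio. Carlson et al. (2025) prove polylogarithmic hardness for shortest paths with an unbounded number of cost functions. An analogue of the $(\alpha+2)$ argument appears in fair rank aggregation (Chakraborty et al., 2022). Our step from $\alpha+2$ to $\alpha+1$ resembles the step from $3$ to $2$ in hypothesis selection (Bousquet et al., 2019).

## 3 PROBLEM FORMULATION

Let $V$ be a set of $n$ elements. Each layer $\ell\in[L]$ gives every pair nonnegative weights $w^+_\ell(u,v)$ and $w^-_\ell(u,v)$. For a clustering $\mathcal C$, let

$$\mathsf{Agree}_\ell(\mathcal C)=\sum_{\{u,v\}:\,\mathcal C(u)=\mathcal C(v)}w^+_\ell(u,v)+\sum_{\{u,v\}:\,\mathcal C(u)\ne\mathcal C(v)}w^-_\ell(u,v).$$

The remaining weight of the layer is $\mathsf{Disagree}_\ell(\mathcal C)$.

**Problem 1 (Multilayer MaxAgree).** Find a clustering that maximizes $\min_\ell\mathsf{Agree}_\ell(\mathcal C)$.

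For a regular weighted graph $G$, let $G(S,T)$ be the probability that a uniform vertex lies in $S$ and a random-walk step from it lands in $T$. The measure of a vertex set is its fraction of the vertices.

**Hypothesis (SSEH).** For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.

- **Yes:** some set $S$ of measure $\delta$ has $G(S,S)\ge(1-\eta)\delta$.
- **No:** every set $S$ of measure $\delta$ has $G(S,S)\le\eta\delta$.

Let $Z,Z'$ be standard Gaussians with correlation $\rho>-1$, and let $\Pr[Z\le t]=m$. Define $\Gamma_\rho(m)=\Pr[Z\le t,\,Z'\le t]$. This function is nondecreasing and $2$-Lipschitz in $m$. For $\rho<1$ it is $o(m)$ as $m\to0$. Its derivative in $\rho$ is the joint density at $(t,t)$, so

$$\Gamma_\rho(m)=m-\frac1{2\pi}\int_0^{\arccos\rho}e^{-t^2/(1+\cos\varphi)}\,d\varphi.\tag{2}$$

We follow the usual convention that convex programs are solved exactly and Gaussians are sampled exactly.

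## 4 LOWER BOUND FOR PROBLEM 1

### 4.1 The Proposed Reduction

We start from the following lemma, proved in Appendix A.

**Lemma 1.** *Assume SSEH. Fix a positive integer $k$ and rationals $\rho,\gamma\in(0,1)$. Given a symmetric distribution of pairs $(u,v)\in U^2$ with marginal $\mu$, it is NP-hard to distinguish the following cases.*

- ***Yes:** there are disjoint sets $S_1,\dots,S_k$ with $\mu(S_j)\ge(1-\gamma)/k$ and $\sum_j\Pr[u,v\in S_j]\ge\frac{\rho}{2-\rho}-\gamma$.*
- ***No:** every $S\subseteq U$ satisfies $\Pr[u,v\in S]\le\Gamma_\rho(\mu(S))+\gamma$.*

Set $\rho=0.9872$ and $\sigma=\rho/(2-\rho)>0.9747$. Let $V$ consist of $U$ and $k$ new elements $a_1,\dots,a_k$, called anchors. We create three kinds of layers, in which unspecified weights are zero.

1. For each $i<j$, a *separation layer* has $w^-(a_i,a_j)=1$.
2. For each $j$, a *quota layer* has $w^+(a_j,u)=k\mu(u)$ for all $u\in U$.
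3. One *graph layer* gives each unordered pair of distinct elements of $U$ a '+' weight equal to its probability divided by $\sigma$. It also has $w^+(a_1,a_2)=w^-(a_1,a_2)=\Pr[u=v]/\sigma$.

The agreements on the graph layer equal $\Pr[\mathcal C(u)=\mathcal C(v)]/\sigma$.

### 4.2 Analysis of the Reduction

To reach a value near $1/2$, a clustering must spread about half of $U$ over many small clusters around the anchors. In the No case, that half earns almost nothing on the graph layer. The other half loses the weight on its boundary, which takes the value below $1/2$.

**Theorem 1.** *Assume SSEH. There is a constant $L_0$ such that, for every fixed $L\ge L_0$, Problem 1 is NP-hard to approximate within $0.494$. This holds even if all layers have the same total weight.*

*Proof.* In the Yes case, take the clusters $S_j\cup\{a_j\}$ and make all other elements singletons. Every layer then has agreements at least $1-\gamma/\sigma$.

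In the No case, suppose that some $\mathcal C$ has value at least $\beta_0=0.4939$. The anchors then lie in distinct clusters, each of $\mu$-measure at least $\beta_0/k$.

Fix a small $\zeta>0$. At most $1/\zeta$ clusters have measure above $\zeta$. At least $k-1/\zeta$ anchors lie outside these clusters, so their union has measure at most $1-\beta_0+1/(k\zeta)$. Merge the other clusters greedily into at most $2/\zeta$ groups, each of measure at most $2\zeta$. Applying the No condition to the union and to each group gives

$$\Pr[\mathcal C(u)=\mathcal C(v)]\le\Gamma_\rho(1-\beta_0)+\frac2{k\zeta}+\gamma+\frac2\zeta\bigl(\Gamma_\rho(2\zeta)+\gamma\bigr).$$

Choose $\zeta$, then $k$, then $\gamma$, so that the terms after the first sum to less than $0.0005$ and $0.494(1-\gamma/\sigma)>\beta_0$.

For $m=1-\beta_0$, the threshold in (2) satisfies $0<t<0.02$. Also, $\arccos\rho\ge\sqrt{2(1-\rho)}=0.16$. Hence

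$$\Gamma_\rho(1-\beta_0)\le0.5061-0.999\cdot\frac{0.16}{2\pi}<0.4807.$$

Thus $\Pr[\mathcal C(u)=\mathcal C(v)]<0.4812<\beta_0\sigma$, which contradicts the value of the graph layer. A $0.494$-approximation would therefore distinguish the two cases.

To equalize the layers, let $W$ be the largest total weight of a layer. Add two new elements, and a new layer whose only weight is a '−' weight $W$ on this pair. Pad every other layer to total weight $W$ with a '+' weight on the same pair. Joining the pair gives value zero, and separating it leaves the value unchanged. We have used $L_0=\binom k2+k+2$ layers, and duplicating a layer gives any larger $L$. ∎

By (1), it is therefore hard to guarantee $\max_\ell\mathsf{Disagree}_\ell\le D^*+0.506\,(W-D^*)$, where $D^*$ is the optimal maximum disagreement.

## 5 ALGORITHM FOR PROBLEM 1

### 5.1 The Proposed Algorithm

The algorithm mirrors the lower bound. Just under half of the elements follow a relaxation, and the others form one new cluster. Langberg et al. (2006) used a related mixture of rounding and a trivial solution for Max Multiway Uncut.

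We view each pair as two parallel edges, one for each sign. An edge is *satisfied* if it counts toward the agreements. Set

$$\epsilon=10^{-4},\qquad\beta=0.4805,\qquad M=2L/\epsilon,\qquad\gamma=\epsilon\xi/(2LM).$$

The constant $\xi\in(0,1)$ and an integer $r$ depend only on $L$ and are fixed in Appendix B.3.

A nonzero optimum lies between the smallest positive weight and the total weight. By trying polynomially many scalings, we may assume $1\le\mathrm{OPT}\le1+\epsilon$. From here on a *label* is the name of a cluster, and we write an optimal clustering as a labeling $x^*\colon V\to[n]$.

The next lemma isolates the few elements that can dominate a layer.

**Lemma 2.** *Suppose that each layer is a weighted family of sets of size one or two, and let $c>0$. In polynomial time we can find a set $H$ of at most $2LM/c$ elements, and reduced weights $\tilde w_\ell\le w_\ell$ on the sets disjoint from $H$, such that on each layer:*

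- *the sets containing any one element have reduced weight at most $c$, and the total reduced weight is at most $M$;*
- *either the total is exactly $M$ (the layer is* rich*), or $\tilde w_\ell=w_\ell$ on all sets disjoint from $H$.*

*Proof.* Start with $H=\emptyset$ and all layers unmarked. For an unmarked layer, greedily find a maximal weighting $\tilde w_\ell\le w_\ell$ of the sets disjoint from $H$ with all degrees at most $c$. If its total is below $M$, mark the layer and add to $H$ the at most $2M/c$ elements of degree $c$. By maximality, every remaining set has $\tilde w_\ell=w_\ell$, and this stays true as $H$ grows. Repeat until every unmarked layer has total at least $M$ for the current $H$. Scale those layers down to total $M$. ∎

The algorithm applies the lemma twice.

First, apply it to the edges with $c=\gamma$, obtaining $H$ and $\tilde w_\ell$. Guess $x^*$ on $H$. For $u\notin H$ and $a\in[n]$, let $g_\ell(u,a)$ be the weight of the edges between $u$ and $H$ that are satisfied when $u$ has label $a$.

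Second, apply it to the singletons $\{u\}\subseteq V\setminus H$, with weights $\max_a g_\ell(u,a)$ and $c=\xi$, obtaining $H'$. Guess $x^*$ on $H'$, and let $U=V\setminus(H\cup H')$. Scale $g_\ell(u,\cdot)$ by the same factor as the weight of $\{u\}$, and call the result $\tilde g_\ell(u,\cdot)$. Introduce a new label $0$ with $\tilde g_\ell(u,0)=0$.

Let $K_\ell$ be the satisfied weight of the edges inside $H$ or between $H$ and $H'$. For a labeling $x$ of $U$, define

$$\Psi_\ell(x)=K_\ell+\sum_{u\in U}\tilde g_\ell(u,x_u)+\sum_{e\subseteq U}\tilde w_\ell(e)\,\mathbf 1[x\text{ satisfies }e].$$

This is a lower bound on the agreements of layer $\ell$. Call a layer *ordinary* if it is rich in neither application. For such a layer, $\Psi_\ell(x^*)$ omits only edges inside $V\setminus H$ that touch $H'$. These weigh at most $\gamma|H'|\le\epsilon$, so $\Psi_\ell(x^*)\ge1-\epsilon$.

The *weight* of a term of $\Psi_\ell-K_\ell$ is its maximum value. Let $D(u)$ be the total weight of the terms involving $u$, over all layers. Then $\sum_uD(u)\le3LM$. The conditioning method of Barak et al. (2011) and Raghavendra and Tan (2012) gives the following.

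**Lemma 3.** *For the correct guesses, we can compute in time $n^{O(r)}$ distributions $\mu_u$ of $x_u\in[n]$, and consistent distributions of all pairs $(x_u,x_v)$, such that:*

1. *$\mathbb E\,\Psi_\ell\ge1-\epsilon$ for every ordinary layer;*
2. *the matrix $\kappa_{uv}=\Pr[x_u=x_v]-\langle\mu_u,\mu_v\rangle$ is positive semidefinite;*
3. *$\sum_{u,v}D(u)D(v)\kappa_{uv}^2\le(3LM)^2/r$.*

**Algorithm 1.** Run the following steps for every scaling and every guess, and return the best clustering found. Elements of $H\cup H'$ keep their guessed labels.

1. Compute the distributions of Lemma 3. Skip the guess if the program is infeasible.
2. Sample jointly Gaussian standard variables $(Z_u)_{u\in U}$ with correlations $\kappa_{uv}$ for $u\ne v$. This is possible because $\kappa_{uu}\le1$.
3. Let $\Pr[Z_u>t]=\beta$. If $Z_u>t$, draw the label of $u$ independently from $\mu_u$. Otherwise give $u$ label $0$.
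4. Independently for each $u\in U$, with probability $\epsilon$, pick a uniform layer $\ell$ and relabel $u$ to maximize $\tilde g_\ell(u,\cdot)$.

### 5.2 Analysis of Algorithm 1

The key estimate concerns one pair.

**Lemma 4.** *For distinct $u,v\in U$, let $s=\Pr[x_u=x_v]$ in Lemma 3, and let $P$ be the probability that $u,v$ have equal labels after Step 3. Then*

$$P\ge\beta s,\qquad1-P\ge\beta(1-s),\qquad0.1\le P\le0.9.$$

The first two inequalities handle the ordinary layers in expectation. The last one and Step 4 handle the rich layers. Small degrees and small correlations then make all layers concentrate at once. Appendix B proves Lemmas 3 and 4 and the resulting theorem.

**Theorem 2.** *For every fixed $L$, Algorithm 1 runs in polynomial time and returns a $0.48$-approximate solution to Problem 1 with probability at least $1/2$.*

## 6 BOUNDS WITH PROBABILITY CONSTRAINT

Suppose now that $w^+_\ell+w^-_\ell=1$ on every pair. Miyauchi et al. (2026) observed that $\mathsf{Disagree}_\ell(\mathcal C)$ is then the $\ell_1$ distance $d$ between $w^-_\ell$ and the indicator vector of the pairs separated by $\mathcal C$. Their reduction leads to the following problem.

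**Problem 2 (Most Representative 0–1 Candidate).** Given $x_1,\dots,x_L\in[0,1]^N$, find $x\in F$ that minimizes $\|(d(x,x_\ell))_\ell\|_p$. The set $F\subseteq\{0,1\}^N$ is given by a membership oracle and an *$\alpha$-oracle*. On a query $q\in[0,1]^N$, the latter returns $x\in F$ with $d(x,q)\le\alpha\min_{y\in F}d(y,q)$.

Their algorithm queries $x_1,\dots,x_L$ and returns the best answer, which gives ratio $\alpha+2$.

### 6.1 The $(\alpha+1)$ Lower Bound

We hide a random candidate halfway between two layers. Poor candidates near the two layers provide a valid answer to almost every query. The proof is in Appendix C.

**Theorem 3.** *Fix $\alpha\ge1$ and $\epsilon>0$, and let $L=2$ and $p=\infty$. Any randomized algorithm for Problem 2 that achieves ratio $\alpha+1-\epsilon$ with probability at least $1/2$, for every $F$ and every $\alpha$-oracle, needs $2^{\Omega(N)}$ queries.*

### 6.2 The $(\alpha+1+\epsilon)$-Approximation Algorithm

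For a vector $z$, write $\bar z=2z-\mathbf 1$. Define $\hat d(z,y)=\frac12\sum_i(1-\bar z_i\bar y_i)$, which is affine in $z$ and equals $d(z,y)$ when $z$ is binary. Let $\phi(u)$ be $(\alpha+1)u$ clipped to $[-1,1]$, and let $\Phi$ be an antiderivative of $\phi$. Thus $\Phi$ is a convex Huber function.

**Algorithm 2.** Given an estimate $T$ of the optimum:

1. Minimize $\sum_i\Phi(\bar z_i)$ over all $z\in[0,1]^N$ with $\|(\hat d(z,x_\ell))_\ell\|_p\le T$.
2. Query the point $q$ with $\bar q_i=\phi(\bar z_i)$, and return the answer.

**Theorem 4.** *For all $p\in[1,\infty]$ and all fixed $\alpha\ge1$ and $\epsilon>0$, Problem 2 has an $(\alpha+1+\epsilon)$-approximation in oracle-polynomial time.*

*Proof.* Suppose $T\ge\mathrm{OPT}$, so that an optimal solution $x^*$ is feasible in Step 1. Optimality of $z$ gives $\langle\bar q,\bar x^*-\bar z\rangle\ge0$, that is, $d(x^*,q)\le\hat d(z,q)$.

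We claim that for $u,\omega\in[-1,1]$ and $v=\phi(u)$,

$$\alpha(1-uv)+|v-\omega|\le(\alpha+1)(1-u\omega).$$

By convexity in $\omega$ and symmetry under negation, it suffices to take $\omega=1$. The claim then reads $(\alpha+1)u\le v+\alpha uv$. If $v=1$, this follows from $u\le1$. Otherwise $(\alpha+1)u\le v$ and $uv\ge0$.

Summing over the coordinates, the answer $x$ satisfies

$$d(x,x_\ell)\le d(x,q)+d(q,x_\ell)\le\alpha\,\hat d(z,q)+d(q,x_\ell)\le(\alpha+1)\,\hat d(z,x_\ell)$$

for every $\ell$. Its value is therefore at most $(\alpha+1)T$. The $(\alpha+2)$-approximation locates $\mathrm{OPT}$ within a constant factor, so we try a geometric grid of values $T$ and keep the best answer. ∎

The randomized $2.5$-approximation of Ailon et al. (2008), repeated to succeed with high probability, thus yields ratio $3.5+\epsilon$ under the probability constraint. The same subroutine gives $4.5$ in Miyauchi et al. (2026).

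## 7 CONCLUSIONS

Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best randomized polynomial-time ratio for Problem 1 with a large constant number of layers lies between $0.48$ and $0.494$. We have not determined its exact value. The constant $L_0$ is large, so the case of two or three layers remains open, and Algorithm 1 is far from practical. Under the probability constraint, the black-box ratio for $p=\infty$ is $\alpha+1$, and any better reduction must use properties of clusterings.

## A OMITTED CONTENTS IN SECTION 4

### A.1 Tools

Let $\Omega$ be a finite probability space. Strings $z,z'\in\Omega^R$ are *$\rho$-correlated* if $z$ is random and each $z'_i$ independently copies $z_i$ with probability $\rho$ and is resampled otherwise.

For $f\colon\Omega^R\to[0,1]$ with Efron–Stein decomposition $f=\sum_Sf^{=S}$, let $\mathrm{Inf}_i^{\le d}(f)=\sum_{S\ni i,\,|S|\le d}\|f^{=S}\|_2^2$. These influences lie in $[0,1]$, sum to at most $d$, and are convex in $f$. We use two published results.

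**Majority Is Stablest** (Mossel et al., 2010). For every $\Omega$, $\rho\in(0,1)$ and $\gamma'>0$, there are $d$ and $\tau>0$, independent of $R$, with the following property. If $\mathrm{Inf}^{\le d}_i(f)\le\tau$ for all $i$, then $\mathbb E[f(z)f(z')]\le\Gamma_\rho(\mathbb Ef)+\gamma'$.

**Tensorization of maximal correlation** (Witsenhausen, 1975). Let the pairs $(A_i,Y_i)$ be independent. If $\mathrm{Var}\,\mathbb E[g(Y_i)\mid A_i]\le b\,\mathrm{Var}\,g(Y_i)$ for all $i$ and $g$, then $\mathrm{Var}\,\mathbb E[g(Y)\mid A]\le b\,\mathrm{Var}\,g(Y)$ for all $g$.

### A.2 Proof of Lemma 1

Let $G$ be an instance of the problem in SSEH, with vertex set $[N]$. We may assume that $\delta N$ is an integer and at least $2$. A random set of measure $\delta$ has $\mathbb E\,G(S,S)\ge\delta^2/2$. Hence No instances exist only if $\delta\le2\eta$, which we also assume.

**Construction.** Put $b=(\gamma/6)^2$. We choose the other constants in this order: a small rational $\nu$ and a large integer $\lambda$, then a large integer $Q$, and finally a small $\eta$. Let $R=\lceil\lambda/(b\delta)\rceil$.

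Let $\Omega=\{\bot\}\cup([Q]\times[k])$, where $\bot$ has probability $1-b$ and the other points are equally likely. The two components of a point other than $\bot$ are its *priority* and its *color*. Let $K$ be the random walk that jumps to a uniform vertex with probability $\nu$ and otherwise takes a step in $G$.

For $B\in[N]^R$ and $z\in\Omega^R$, let $[B,z]$ be the multiset $\{(B_i,z_i):z_i\ne\bot\}$. The set $U$ of all such multisets has polynomial size. We sample a pair as follows.

1. Draw $A\in[N]^R$ uniformly.
2. Obtain $B$ and $B'$ independently from $A$ by applying $K$ to each coordinate.
3. Draw $\rho$-correlated $z,z'$, and output $u=[B,z]$ and $v=[B',z']$.

**The Yes case.** Let $S$ be the promised set. Among the entries of $u$ whose vertex is in $S$, suppose that exactly one has the least priority. Then give $u$ the color of that entry, and otherwise leave $u$ uncolored. Let $S_j$ be the set of elements of color $j$. By symmetry, these sets have equal measure. Summing over the winning coordinate and its priority $q$ gives

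$$\Pr[u\text{ is colored}]=\sum_{q=1}^Q\frac{Rb\delta}{Q}\Bigl(1-\frac{b\delta q}{Q}\Bigr)^{R-1}.\tag{3}$$

We have $\Pr[B_i,B'_i\in S]\ge(1-2\eta-2\nu)\delta$. Put $\rho'=\rho(1-2\eta-2\nu)$. A given coordinate contributes to $u$ an entry in $S$ of priority at most $q$ with probability $b\delta q/Q$, and likewise for $v$. It does so for both with probability at least $\rho'b\delta q/Q$. So it does so for at least one with probability at most $(2-\rho')b\delta q/Q$.

The colors agree if some coordinate $i$ has $B_i,B'_i\in S$ and $z_i=z'_i$ with priority $q$, while no other coordinate contributes such an entry to either side. These events are disjoint, so

$$\sum_j\Pr[u,v\in S_j]\ge\sum_{q=1}^Q\frac{\rho'Rb\delta}{Q}\Bigl(1-\frac{(2-\rho')b\delta q}{Q}\Bigr)^{R-1}.\tag{4}$$

Let $\eta\to0$, which forces $\delta\to0$, and then let $Q\to\infty$. The right-hand sides of (3) and (4) tend to

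$$1-e^{-\lambda}\qquad\text{and}\qquad\frac{\rho''}{2-\rho''}\bigl(1-e^{-(2-\rho'')\lambda}\bigr),\qquad\text{where }\rho''=\rho(1-2\nu).$$

Thus we can fix $\nu,\lambda,Q$ so that the Yes condition holds for every sufficiently small $\eta$.

**The No case.** Let $F$ be the indicator of a subset of $U$. Put $F_B(z)=F([B,z])$ and $f_A=\mathbb E[F_B\mid A]$. Then

$$\mathbb E[F(u)F(v)]=\mathbb E_A\,\mathbb E_{z,z'}[f_A(z)f_A(z')].\tag{5}$$

We first show that the mean of $f_A$ is concentrated. Let $Y_i=\bot$ if $z_i=\bot$, and $Y_i=(B_i,z_i)$ otherwise. Every function $g$ satisfies

$$\mathrm{Var}\,\mathbb E[g(Y_i)\mid A_i]\le b^2\,\mathrm{Var}\bigl(g(Y_i)\mid z_i\ne\bot\bigr)\le b\,\mathrm{Var}\,g(Y_i).$$

Since $u$ is a function of $Y$, tensorization gives $\mathrm{Var}_A(\mathbb Ef_A)\le b$.

Next we show that few $f_A$ have an influential coordinate. Take $d,\tau$ from Majority Is Stablest with $\gamma'=\gamma/3$. They do not depend on $\eta$, so we may assume $R\ge2d/\tau$. Let $J_i(B)=\mathrm{Inf}_i^{\le d}(F_B)$. Permuting the coordinates of $B$ permutes the values $J_i(B)$ in the same way.

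Fix $A_2,\dots,A_R$, and define

$$h(y)=\mathbb E[J_1(y,B_2,\dots,B_R)\mid A_2,\dots,A_R].$$

Writing $K$ and $G$ also for the averaging operators of the walks, convexity gives $\mathrm{Inf}_1^{\le d}(f_A)\le(Kh)(A_1)$.

Let $I\subseteq\{2,\dots,R\}$ be the set of coordinates where $K$ jumped. If $y$ is uniform, then given $I$, the coordinates in $I\cup\{1\}$ are exchangeable. Since $\sum_iJ_i\le d$,

$$\mathbb Eh\le\mathbb E\frac d{|I|+1}\le\frac d{\nu R}.$$

It follows that $Kh\le Gh+\tau/2$. So coordinate $1$ can have influence above $\tau$ only if $A_1$ lies in $T=\{Gh\ge\tau/2\}$.

Let $T'=\{h\ge\tau/4\}$. A step of $G$ from any vertex of $T$ enters $T'$ with probability at least $\tau/4$. By Markov's inequality, $T\cup T'$ has measure at most $6d/(\tau\nu R)\le C\delta$, where $C=6db/(\tau\nu\lambda)$. Split $T\cup T'$ into at most $\lceil3C\rceil$ pieces of at most $\lfloor\delta N/2\rfloor$ vertices each. Any two pieces lie in a common set of measure $\delta$, so

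$$\frac\tau4\cdot\frac{|T|}N\le G(T,T')\le\lceil3C\rceil^2\eta\delta.$$

The same argument applies to every coordinate. By a union bound, $f_A$ has an influence above $\tau$ with probability at most

$$\frac4\tau\lceil3C\rceil^2\eta\delta R\le\frac4\tau\lceil3C\rceil^2\Bigl(\frac\lambda b+1\Bigr)\eta,$$

which is at most $\gamma/3$ for small $\eta$. Applying Majority Is Stablest to the other functions in (5) gives

$$\mathbb E[F(u)F(v)]\le\mathbb E_A\Gamma_\rho(\mathbb Ef_A)+\frac{2\gamma}3\le\Gamma_\rho(\mathbb EF)+2\sqrt b+\frac{2\gamma}3=\Gamma_\rho(\mathbb EF)+\gamma.\qquad∎$$

## B OMITTED CONTENTS IN SECTION 5

### B.1 Proof of Lemma 3

We use a semidefinite program whose variables are mutually consistent distributions of the labels on all subsets of $U$ of size at most $2r+2$. Let $Y$ be the vector consisting of the constant $1$ and all indicators $\mathbf 1[x_u=a]$. For every assignment to at most $2r$ elements, with indicator $\chi$, we require

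$$\mathbb E[\chi\,YY^\top]\succeq0\qquad\text{and}\qquad\mathbb E[\chi\,(\Psi_\ell-1+\epsilon)]\ge0\ \text{ for all ordinary }\ell.$$

The program has size $n^{O(r)}$, and $x^*$ gives a feasible solution. Properties 1 and 2 hold after conditioning on any such assignment of positive probability. For Property 2, note that $\kappa$ is the sum over $a$ of the covariance matrices of $(\mathbf 1[x_u=a])_u$.

Suppose that Property 3 fails. Let $\pi$ be the distribution proportional to $D$, so that $\mathbb E_{u,v\sim\pi}\kappa_{uv}^2>1/r$. Consider the potential $\mathbb E_{u\sim\pi}\|\mu_u\|_2^2\in[0,1]$. Conditioning on $x_v$ increases $\|\mu_u\|_2^2$ in expectation by

$$\sum_a\mathrm{Var}\bigl(\Pr[x_u=a\mid x_v]\bigr)\ge\sum_a\mu_v(a)\bigl(\Pr[x_u=a\mid x_v=a]-\mu_u(a)\bigr)^2\ge\kappa_{uv}^2,$$

where the last step is Jensen's inequality. So for some $v$ the potential increases by more than $1/r$ in expectation. Labels of probability below $1/(2rn)$ account for at most $1/(2r)$ of this. Hence conditioning on some more likely label of $v$ increases the potential by more than $1/(2r)$. This can happen fewer than $2r$ times, after which Property 3 holds. ∎

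### B.2 Proof of Lemma 4

Write $\kappa=\kappa_{uv}$ and $c=\langle\mu_u,\mu_v\rangle$, so that $s=c+\kappa$. Positive semidefiniteness gives

$$|\kappa|\le1-\tfrac12\bigl(\|\mu_u\|_2^2+\|\mu_v\|_2^2\bigr)\le1-c.$$

Since also $\kappa\ge-c$, we have $\kappa\ge-1/2$.

Put $y=\arccos(\kappa)/(2\pi)\in[0,1/3]$ and $\Delta=\Pr[Z_u\le t<Z_v]$. As $0<t<0.05$, Equation (2) gives $0.99y\le\Delta\le y$. The labels agree if both are $0$ or if two independent draws coincide. Thus

$$P=(1-\beta-\Delta)+c(\beta-\Delta),\qquad1-P=\beta(1-c)+(1+c)\Delta.$$

**First inequality.** We have $P-\beta s\ge E$, where $E=1-\beta(1+\kappa)-(2-|\kappa|)y$.

If $\kappa<0$, convexity of $\arcsin$ on $[0,1/2]$ gives $y\le1/4+|\kappa|/6$. Then $(2-|\kappa|)y\le1/2+|\kappa|/12$, so $E>0$.

If $\kappa\ge0$, then $y\le1/4$ and $1-\kappa=2\sin^2(\pi y)$. Hence

$$E=0.039-y+2\sin^2(\pi y)(\beta-y).$$

We bound the sine by its chords.

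- For $y\le1/8$, we have $2\sin^2(\pi y)\ge18.7y^2$ and $\beta-y\ge0.355$. So $E\ge0.039-y+6.5y^2\ge0.039-1/26>0$.
- For $1/8\le y\le1/4$, we have $2\sin^2(\pi y)\ge16y^2$. Also $16y(\beta-y)\ge0.5+1.68y$, by concavity and a check at both endpoints. So $E\ge0.039-0.5y+1.68y^2\ge0.039-0.25/6.72>0$.

**Second inequality.** We have $1-P-\beta(1-s)=\beta\kappa+(1+c)\Delta$. This is nonnegative if $\kappa\ge0$. Otherwise $\Delta\ge0.99/4>\beta/2\ge\beta|\kappa|$.

**The range of $P$.** We have $P\ge1-\beta-1/3>0.1$. If $c\le1/2$, then $1-P\ge\beta/2$. If $c>1/2$, then $\kappa<1/2$, and so $1-P\ge\Delta\ge0.99/6$. ∎

### B.3 Proof of Theorem 2

The sizes of $H$ and $H'$ and the integer $r$ depend only on $L$, so the running time is polynomial. Consider the correct scaling and guesses.

**Expectations.** Step 4 leaves the elements of any one term untouched with probability at least $1-2\epsilon$. There are three kinds of layers.

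- On an ordinary layer, Step 3 preserves a $\beta$ fraction of each one-element term in expectation. By Lemma 4, it does the same for each edge term. Thus $\mathbb E\Psi_\ell\ge(1-2\epsilon)\beta(1-\epsilon)$.
- A layer that is rich in the first application has reduced edge weight at least $M-\epsilon$ inside $U$. Lemma 4 gives $\mathbb E\Psi_\ell\ge(1-2\epsilon)(M-\epsilon)/10>2$.
- A layer that is rich in the second application has $\mathbb E\Psi_\ell\ge(\epsilon/L)M=2$ from Step 4 alone.

**Variances.** The terms of $\Psi_\ell-K_\ell$ have total weight at most $2M$, and those involving any one element have weight at most $2\xi$. So pairs of terms that share an element contribute at most $8M\xi$ to the variance.

Now take two terms on disjoint sets of elements, normalized to lie in $[0,1]$. Given $Z$, they are independent, and their means depend only on the indicators $\mathbf 1[Z_u>t]$ of their own elements. The joint law of these at most four indicators is continuous on the compact set of correlation matrices. It factors across the two terms when all cross-correlations vanish. Hence there is $\zeta=\zeta(\xi)>0$ such that the covariance is at most $\xi$ whenever all cross-correlations are at most $\zeta$ in absolute value.

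By Lemma 3, the remaining pairs of terms contribute at most

$$\sum_{u,v}D(u)D(v)\,\mathbf 1[|\kappa_{uv}|>\zeta]\le\frac{(3LM)^2}{r\zeta^2}.$$

Altogether,

$$\mathrm{Var}\,\Psi_\ell\le(8M+4M^2)\xi+\frac{(3LM)^2}{r\zeta^2}.$$

Choose $\xi$ and then $r$ to make this at most $\epsilon^2/(2L)$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ every layer has agreements at least

$$(1-2\epsilon)\beta(1-\epsilon)-\epsilon>0.48(1+\epsilon)\ge0.48\cdot\mathrm{OPT}.\qquad∎$$

## C OMITTED CONTENTS IN SECTION 6

### C.1 Proof of Theorem 3

Fix a small rational $\theta>0$ and a large $m$ with $\theta m$ an integer. Use two blocks of coordinates, $I$ of size $m$ and $J$ of size $\lfloor(\alpha-1)(1-\theta)m/2\rfloor$. Any additional coordinates are zero in all inputs and candidates.

The inputs are $x_1=(\mathbf 0,\mathbf 0)$ and $x_2=(\mathbf 1,\mathbf 0)$. A *decoy* is a binary vector $(x,\mathbf 1)$ with $x$ within distance $\theta m$ of $\mathbf 0$ or $\mathbf 1$. The set $F$ consists of all decoys and one vector $(y,\mathbf 0)$, where $y\in\{0,1\}^I$ is uniform. Call an event *typical* if it fails with probability $e^{-\Omega(\theta^2m)}$.

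Every decoy has value at least

$$(1-\theta)m+|J|\ge(\alpha+1)(1-\theta)m/2-1.$$

Typically, $(y,\mathbf 0)$ has value at most $(1+\theta)m/2$. For small $\theta$ and large $m$, no decoy is then an $(\alpha+1-\epsilon)$-approximation.

The oracle returns the closest decoy, with fixed tie-breaking, whenever this is a valid answer. Otherwise it returns $(y,\mathbf 0)$. We claim that for each fixed query $q$, the decoy is typically valid.

For binary $x$, we have $d(x,q_I)=(m-\langle\bar x,\bar q_I\rangle)/2$. Let $P\subseteq I$ consist of the $\theta m$ coordinates with the largest $|\bar q_i|$. Put $S=\sum_{i\in P}|\bar q_i|$ and $h=\min_{i\in P}|\bar q_i|$. Consider the two vectors $x$ that have $\bar x_i=\operatorname{sign}\bar q_i$ on $P$ and are constant on $I\setminus P$, where $\operatorname{sign}0=1$. Both give decoys, and their inner products $\langle\bar x,\bar q_I\rangle$ average to $S$. So some decoy is within distance $(m-S)/2+|J|$ of $q$.

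By Hoeffding's inequality, each of the following events is typical:

- $\bar y_i\ne\operatorname{sign}\bar q_i$ on at least $\theta m/4$ coordinates of $P$, and so $\sum_{i\in P}\bar y_i\bar q_i\le S-\theta mh/2$;
- $\sum_{i\in I\setminus P}\bar y_i\bar q_i\le\theta mh/2$, since each summand has absolute value at most $h$;
- $d(y,q_I)\ge(1-\theta)m/2$.

The first two give $(m-S)/2\le d(y,q_I)$, and the third gives $|J|\le(\alpha-1)\,d(y,q_I)$. The closest decoy is therefore within distance $\alpha\,d((y,\mathbf 0),q)$ of $q$, which proves the claim.

Finally, fix the algorithm's random choices and run it with the decoys as the only candidates. This run does not depend on $y$. The real run is identical unless a decoy answer is invalid or a membership query equals $(y,\mathbf 0)$. Any fixed membership query or output equals $(y,\mathbf 0)$ with probability at most $2^{-m}$. An algorithm with $T$ queries therefore succeeds with probability at most $(T+2)e^{-\Omega(\theta^2m)}$. Since $m=\Theta(N)$, success probability $1/2$ requires $T=2^{\Omega(N)}$. ∎
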